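# Root-n Uniform Convergence of Normalized Kernel Canonical Functions: Lower Bounds and a Characterization for Bounded Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The leading singular function of the normalized cross-covariance operator (NOCCO), which underlies kernel canonical correlation analysis, is known to be estimated consistently when the regularization coefficient decreases more slowly than $n^{-1/3}$. This paper studies how fast the convergence can be. We consider bounded kernels and keep the compactness, simplicity and range assumptions of the consistency theorems. Some estimator converges in the supremum norm at the rate $n^{-1/2}$ for all such distributions if and only if the kernel is the covariance of a Gaussian process with bounded paths. In that case the usual estimator attains this rate with regularization of order $n^{-1/2}$, and examples with Gaussian kernels exclude every other deterministic order. We also prove a finite sample lower bound for all estimators. It yields the minimax rate $\sqrt{\log\log n/n}$ for the Gaussian kernel on the line with a standard normal marginal. It also shows that every rate $n^{-a}$ with $1/3<a<1/2$ is minimax for some continuous kernel on the circle.

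**Keywords:** canonical correlation analysis, kernel, lower bound, uniform convergence, Gaussian process

## 1. Introduction

Positive definite kernels turn linear methods of multivariate analysis into nonlinear ones by mapping the data into a reproducing kernel Hilbert space (RKHS). Kernel canonical correlation analysis (kernel CCA; see Bach and Jordan, 2002) uses this idea to find functions $f$ and $g$ for which $f(X)$ and $g(Y)$ are maximally correlated.

Fukumizu, Bach and Gretton (2007) proved that kernel CCA is consistent if the regularization coefficient satisfies $\varepsilon_n\to0$ and $n^{1/3}\varepsilon_n\to\infty$. They also introduced NOCCO, which estimates the normalized function $\phi=\Sigma_{XX}^{1/2}f$. They showed that this estimate converges in the RKHS norm, and hence uniformly for bounded kernels. They suggested that the appropriate regularization depends on the norm, and asked whether their order can be improved.

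We study the limit of such improvements for the uniform convergence of NOCCO. Since $\phi$ is defined through the inverse square roots of two compact operators, one might expect a slow rate that depends on their eigenvalues. Indeed, no estimator attains the rate $n^{-1/2}$ in the norm of an infinite dimensional RKHS for all the distributions covered by the consistency theorems.

The supremum norm behaves differently. For bounded kernels and the same distributions, the rate $n^{-1/2}$ is attainable exactly when the Gaussian process with covariance $k_{\mathcal X}$ is bounded. This includes the Gaussian, Laplace and Matérn kernels on bounded subsets of $\mathbb R^m$, with no assumption on densities or eigenvalue decay. When the process is unbounded, we give a lower bound in terms of a truncation of the process, and show that it is sharp in several examples. Finally, for Gaussian kernels on $[0,1]$ and $\mathbb R$, we show that NOCCO attains the rate $n^{-1/2}$ for all these distributions only if $\varepsilon_n\asymp n^{-1/2}$.

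The closest earlier results are the convergence rates for kernel CCA of Cai and Sun (2011) and the minimax rates of Fan and Lian (2016), the latter governed by eigenvalue decay. Limit laws for regularized functional CCA are given by Cupidon et al. (2007) and King (2015). We compare these with our results in Section 3.

Section 2 fixes the setting, Section 3 states the theorems, and Section 4 applies them to specific kernels. The proofs are in Section 5. The appendices contain standard facts and one general lemma.

## 2. Kernel CCA and Measures of Error

All Hilbert spaces are real and separable, and $(a\otimes b)h=\langle b,h\rangle a$. The kernels $k_{\mathcal X}$ and $k_{\mathcal Y}$ are measurable, with RKHS $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$. Throughout the paper we assume that $k_{\mathcal Y}$ is not constant and that
$$\sup_x k_{\mathcal X}(x,x)\le1,\qquad \sup_y k_{\mathcal Y}(y,y)\le 1 .$$
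We write $k_x=k_{\mathcal X}(\cdot,x)$ and $m_X=\mathbb E k_X$, and define $k_y$ and $m_Y$ in the same way. The data $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. with law $P$.

### 2.1 Cross-covariance Operators and NOCCO

The operator $\Sigma_{YX}=\mathbb E[(k_Y-m_Y)\otimes(k_X-m_X)]$ factors as $\Sigma_{YY}^{1/2}V\Sigma_{XX}^{1/2}$, where $V$ is a unique contraction between the closed ranges of $\Sigma_{XX}$ and $\Sigma_{YY}$ (Baker, 1973). For compact $V$, let $\rho_1\ge\rho_2\ge\cdots$ be its singular values, padded with zeros. Let $\phi$ and $\psi$ be unit vectors with $V\phi=\rho_1\psi$. With hats denoting empirical covariances, NOCCO returns the leading singular pair $(\widehat\phi_n,\widehat\psi_n)$ of
$$\widehat V=(\widehat\Sigma_{YY}+\varepsilon_nI)^{-1/2}\,\widehat\Sigma_{YX}\,(\widehat\Sigma_{XX}+\varepsilon_nI)^{-1/2}.$$
We write $\widehat\rho=\|\widehat V\|$.

Let $\mathcal P(R)$ be the set of laws for which $V$ is compact and
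$$\rho_1-\rho_2\ge 1/R,\qquad \phi=\Sigma_{XX}u,\quad \psi=\Sigma_{YY}v\quad\text{with }\|u\|,\|v\|\le R .$$
The union $\mathcal P=\bigcup_R\mathcal P(R)$ consists of the laws with $V\ne0$ that satisfy the hypotheses of Theorems 1 and 2 of Fukumizu et al. (2007). The subset of $\mathcal P(R)$ with marginal $P_X=\mu$ is denoted by $\mathcal P_\mu(R)$.

### 2.2 Seminorms and Gaussian Width

Let $T$ be a nonempty subset of the unit ball of $\mathcal H_{\mathcal X}$. Since $\phi$ is determined only up to sign, we put
$$\|h\|_T=\sup_{t\in T}|\langle h,t\rangle|,\qquad \operatorname{err}_T(h)=\min_\pm\|h\pm\phi\|_T .$$
The whole ball gives the RKHS norm. The set $T=\{k_x:x\in\mathcal X\}$ gives the supremum norm, in which case we write $\operatorname{err}_\infty$.

Let $W$ be the centered Gaussian process on $\mathcal H_{\mathcal X}$ with $\mathbb E[W(t)W(t')]=\langle t,t'\rangle$. The *Gaussian width* of $T$ is
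$$w(T)=\mathbb E\sup_{t\in T}|W(t)|,$$
where the supremum is taken over a countable dense subset. It is finite if and only if $W$ is almost surely bounded on that subset. The process $x\mapsto W(k_x)$ has covariance $k_{\mathcal X}$.

An *estimator* is any measurable function of the sample with values in $\mathcal H_{\mathcal X}$.

## 3. Main Theorems

The first theorem identifies the seminorms in which the parametric rate is possible.

**Theorem 1** *The following are equivalent.*

1. *$w(T)<\infty$.*
2. *NOCCO with $\varepsilon_n=n^{-1/2}$ satisfies $\operatorname{err}_T(\widehat\phi_n)=O_p(n^{-1/2})$ under every $P\in\mathcal P$.*
3. *Some sequence of estimators satisfies $\operatorname{err}_T(\widetilde\phi_n)=O_p(n^{-1/2})$ under every $P\in\mathcal P$.*

Statement 3 requires no uniformity in $P$. Thus, when $w(T)=\infty$, every sequence of estimators fails at one fixed distribution. For the supremum norm, statement 1 says that the Gaussian process with covariance $k_{\mathcal X}$ is bounded. For the RKHS norm, it says that $\mathcal H_{\mathcal X}$ is finite dimensional.

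To quantify the obstruction, fix a marginal $\mu$ with $\Sigma_{XX}\neq0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma_{XX}$, with orthonormal eigenvectors $e_i$. Let $\Pi_n$ be the orthogonal projection onto the span of $e_1,\dots,e_{d_n}$, where
$$d_n=\max\Big\{d:\sum_{i\le d}\lambda_i^{-2}\le n\Big\}.$$

**Theorem 2** *There are absolute constants $c,C>0$, and a constant $R_0$ depending only on $\lambda_1$ and $k_{\mathcal Y}$, such that for every $n$, every $T$ and every estimator,*
$$\sup_{P\in\mathcal P_\mu(R_0)}\Pr\Big\{\operatorname{err}_T(\widetilde\phi_n)>\frac{c\,w(\Pi_nT)-C}{\sqrt n}\Big\}\ge\frac13 .$$

The proof uses only two-valued $Y$, and the estimator may depend on $\mu$. The next theorem gives the upper bound and a limit law. Put $T_\delta=\{t-t':t,t'\in T,\ \|t-t'\|\le\delta\}$.

**Theorem 3** *Let $\varepsilon_n\asymp n^{-1/2}$.*

*(a) For each $R$, uniformly over $P\in\mathcal P(R)$ and over the choice of $T$,*
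$$\operatorname{err}_T(\widehat\phi_n)=O_p\big((1+w(T))\,n^{-1/2}\big).$$

*(b) Fix $P\in\mathcal P$. Suppose that $w(T)<\infty$, that $w(T_\delta)\to0$ as $\delta\to0$, and that $\sqrt n\,\varepsilon_n\to\gamma\in(0,\infty)$. Choose the sign so that $\langle\widehat\phi_n,\phi\rangle\ge0$. Then $\sqrt n(\widehat\phi_n-\phi)$ converges in law in $\ell_\infty(T)$ to $\mathbb G_P+\gamma\beta_P$. Here $\mathbb G_P$ is a centered Gaussian process, $\beta_P\in\mathcal H_{\mathcal X}$, and neither depends on $\gamma$.*

The last theorem shows that the order of regularization cannot be changed in either direction.

**Theorem 4** *Let $\mathcal X=[0,1]$ and $\mathcal Y=\mathbb R$ carry Gaussian kernels, and let $(\varepsilon_n)$ be a deterministic positive sequence. Then $\operatorname{err}_\infty(\widehat\phi_n)=O_p(n^{-1/2})$ under every $P\in\mathcal P$ if and only if*
$$0<\liminf_n\sqrt n\,\varepsilon_n\le\limsup_n\sqrt n\,\varepsilon_n<\infty .$$

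In the counterexamples $X$ takes three values, so the mean square contingency is finite. A larger coefficient causes a smoothing bias of order $\varepsilon_n$. In particular, under the condition $n^{1/3}\varepsilon_n\to\infty$ the error need not even be $O_p(n^{-1/3})$. A smaller coefficient causes a bias proportional to the fitted degrees of freedom of $Y$. This is the mechanism of the many-instruments bias in econometrics (see Carrasco, 2012).

Bounds in the RKHS norm imply bounds in the supremum norm, but by Theorem 1 they cannot give the rate $n^{-1/2}$ over $\mathcal P$ in infinite dimension. Cupidon et al. (2007) obtain root-$n$ limits by keeping the regularization fixed, and note that otherwise the rate depends on the eigenvalues. In Theorem 3 the regularization vanishes and the target is the unregularized function. Uniform limit laws are known for principal components (Holzmann and Wilk, 2026), where no inversion is needed. Singh and Vijaykumar (2023) give uniform inference for kernel ridge regression at nonparametric rates.

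The idea that smoothing lets a Gaussian condition replace a Donsker condition comes from work on smoothed empirical processes (Radulović and Wegkamp, 2000; Giné and Nickl, 2008). To our knowledge, no characterization like Theorem 1 or Theorem 4 has been given for canonical functions.

## 4. Examples

In this section the error is measured in the supremum norm, $k_{\mathcal Y}$ is any kernel allowed in Section 2, and $R\ge R_0$. We call $a_n$ the *minimax rate* if two conditions hold. Some estimator has error $O_p(a_n)$ uniformly over $\mathcal P_\mu(R)$. And for some $c>0$ and all large $n$, every estimator has worst-case probability at least $1/3$ of an error above $ca_n$.

**Bounded domains.** Suppose that $\mathcal X\subset\mathbb R^m$ is bounded and $x\mapsto k_x$ is Hölder continuous, as it is for the Gaussian, Laplace and Matérn kernels. The covering numbers of $T$ are then polynomial, so Dudley's bound gives $w(T)<\infty$ and $w(T_\delta)\to0$. Both parts of Theorem 3 apply, and the rate is $n^{-1/2}$ in every dimension $m$.

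**The Gaussian kernel on the line.** Let $k_{\mathcal X}(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$. The minimax rate is
$$\sqrt{\frac{\log\log n}{n}}\ \text{ for standard normal }\mu,\qquad \sqrt{\frac{\log n}{n}}\ \text{ for standard Cauchy }\mu,$$
and NOCCO with $\varepsilon_n=n^{-1/2}$ attains both.

For the lower bound, note that $\sum_i\lambda_i\le1$. The eigenvalues that are at least $n^{-1/3}$ therefore satisfy $\sum\lambda_i^{-2}\le n$, so for any kernel
$$\|\Sigma_{XX}(I-\Pi_n)\|\le n^{-1/3}. \tag{1}$$
Choose $L$ so that the density of $\mu$ is at least $n^{-1/6}$ on $[-L-1,L+1]$. We may take $L\asymp\sqrt{\log n}$ and $L\asymp n^{1/12}$, respectively.

For $x,x'\in[-L,L]$, the function $h=(I-\Pi_n)(k_x-k_{x'})$ is $\sqrt2$-Lipschitz and has variance at most $2n^{-1/3}$. If it differs from its mean by at least $\eta\le1$ somewhere in $[-L,L]$, its variance is at least $c\eta^3n^{-1/6}$. Hence $\|h\|^2=h(x)-h(x')\to0$ uniformly. For large $n$, the vectors $\Pi_nk_j$ with integer $|j|\le L$ are thus $1/2$-separated. Sudakov's inequality gives $w(\Pi_nT)\ge c\sqrt{\log L}$, and Theorem 2 applies.

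For the upper bound, take $L=2\sqrt{\log n}$ and $L=n^2$, respectively. Then $\mu(|x|>L)\le n^{-2}$ and $e^{-L^2/2}\le1/n$. On $[-2L,2L]$ we use Theorem 3(a), with width at most $C\sqrt{\log L}$. For $|x|>2L$,
$$|\phi(x)|\le R\|\Sigma_{XX}^{1/2}k_x\|\le \frac{2R}n,\qquad |\widehat\phi_n(x)|\le\frac{\|\widehat\Sigma_{XX}^{1/2}k_x\|}{\widehat\rho\sqrt{\varepsilon_n}}\le\frac1{\widehat\rho\, n^{3/4}} .$$
The last inequality holds when all $|X_i|\le L$, which has probability at least $1-1/n$. Finally, $\widehat\rho\ge1/R-o_p(1)$ by Lemma 7.

**Continuous kernels with slow rates.** Since $\|\Pi_nh\|_T=\|h\|_{\Pi_nT}$, Theorem 3(a) gives, uniformly over $\mathcal P_\mu(R)$,
$$\operatorname{err}_T(\Pi_n\widehat\phi_n)\le O_p\Big(\frac{1+w(\Pi_nT)}{\sqrt n}\Big)+R\sup_{t\in T}\|\Sigma_{XX}(I-\Pi_n)t\| . \tag{2}$$
Jensen's inequality gives $d_n^3\le n$, and $w(\Pi_nT)\le\sqrt{d_n}$. Together with Eq. (1), this shows that the rate $n^{-1/3}$ is always attainable for a given marginal.

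The exponent $1/3$ cannot be improved for general continuous kernels. On the circle, take $\mu$ uniform and
$$k_{\mathcal X}(x,x')=\sum_{i\ge1}\kappa_i\cos\big(3^i(x-x')\big),\qquad \kappa_i\propto i^{-b},\quad\sum_i\kappa_i=1,\quad 1<b<2 .$$
The eigenvectors are $\sqrt{\kappa_i}\cos(3^ix)$ and $\sqrt{\kappa_i}\sin(3^ix)$, with eigenvalue $\kappa_i/2$, so $d_n\asymp n^{1/(2b+1)}$.

By Sidon's theorem, the supremum norm of a trigonometric polynomial with these frequencies is comparable to the sum of the absolute values of its coefficients (Zygmund, 1959, Chapter VI). Hence $w(\Pi_nT)\asymp d_n^{1-b/2}$. The last term of Eq. (2) has order $(\sum_{i\ge d_n/2}\kappa_i^3)^{1/2}\asymp d_n^{(1-3b)/2}$, which equals the order of $n^{-1/2}d_n^{1-b/2}$. Theorem 2 and Eq. (2) therefore match, and the minimax rate is
$$n^{-(3b-1)/(4b+2)} .$$
The exponent takes every value in $(1/3,1/2)$.

## 5. Proof of the Main Theorems

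Up to Lemma 7, we assume that $P\in\mathcal P(R)$, that $\varepsilon=\varepsilon_n\asymp n^{-1/2}$, and that $n$ is large. The constants and the symbols $O_p$ and $o_p$ there depend only on $R$ and the bounds on $\sqrt n\,\varepsilon_n$.

### 5.1 Norms of Empirical Covariance Operators

We work in $\mathcal H_{\mathcal X}\oplus\mathcal H_{\mathcal Y}$. For $z=(x,y)$, put $p=(k_x-m_X,0)$, $q=(0,k_y-m_Y)$, and
$$D_z=p\otimes p+q\otimes q,\qquad B_z=p\otimes q+q\otimes p .$$
Let $D=\mathbb ED_Z$ and $B=\mathbb EB_Z$. Almost surely, $p$ and $q$ lie in the closed range of $D$. We restrict all operators to this subspace, so that $D$ is injective.

Let $\Gamma$ stand for $D$ or $B$. Since $p\perp q$ and both have norm at most 2,
$$\|\Gamma_z\|\le4,\qquad \Gamma_z^2\le4D_z. \tag{3}$$
The empirical version $\widehat\Gamma$ satisfies
$$\Delta_\Gamma:=\widehat\Gamma-\Gamma=\frac1n\sum_i(\Gamma_{Z_i}-\Gamma)-\Gamma^\circ .$$
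Here $\Gamma^\circ$ is formed like $\Gamma_z$ from the sample means of $p$ and $q$, so $\mathbb E\|\Gamma^\circ\|_{HS}^2\le C/n^2$.

Put $S_\lambda=(D+\lambda I)^{1/2}$, $S=S_\varepsilon$ and $N=1+\operatorname{tr}(DS^{-2})$. Since $\operatorname{tr}D\le2$, we have $\varepsilon N\le C$. For fixed $P$, dominated convergence gives $\varepsilon N\to0$.

**Lemma 5** *Let $\Gamma,\Gamma'\in\{D,B\}$ and $\lambda\ge\varepsilon$. For a nonrandom operator $K$ and vector $h$,*

*(a) $\mathbb E\|\Delta_\Gamma\|_{HS}^2\le C/n$ and $\mathbb E\|S^{-1}\Delta_\Gamma\|^2\le CN/n$;*

*(b) $\mathbb E\|S_\lambda^{-1}\Delta_\Gamma S_\lambda^{-1}\|^2\le C\log n/(n\lambda)$;*

*(c) $\mathbb E\|S^{-1}\Delta_\Gamma KS^{-1}\Delta_{\Gamma'}h\|\le C\|K\|\|h\|\sqrt N/n$.*

**Proof** Let $M_i=S^{-1}(\Gamma_{Z_i}-\Gamma)$. By Eq. (3),
$$\mathbb E[M_iM_i^*]\le4DS^{-2}\le4I,\qquad\mathbb E\|M_i\|_{HS}^2\le4N,\qquad\|M_i\|\le8\varepsilon^{-1/2}. \tag{4}$$
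Part (a) follows by adding variances, since $\mathbb E\|S^{-1}\Gamma^\circ\|^2\le C/(n^2\varepsilon)\le C/n$.

For (b), let $O_i=S_\lambda^{-1}\Gamma_{Z_i}S_\lambda^{-1}$ and $x_\Gamma^2=\mathbb E\|n^{-1}\sum_i(O_i-\mathbb EO_i)\|^2$. Given the sample, the $O_i$ act on a space of dimension at most $2n$. By Eq. (3), $O_i^2\le4\lambda^{-1}S_\lambda^{-1}D_{Z_i}S_\lambda^{-1}$. As in Rudelson (1999), symmetrization and the matrix Khintchine inequality give
$$x_\Gamma^2\le \frac{C\log n}{n\lambda}(1+x_D).$$
Taking $\Gamma=D$ shows that $x_D\le C$. This proves (b), because the centering term has second moment at most $C/(n\lambda)^2$.

For (c), assume $\|K\|=\|h\|=1$. By Cauchy–Schwarz, the terms containing a centering operator contribute at most $C\sqrt{N/n}/(n\sqrt\varepsilon)\le C\sqrt N/n$. What remains is $n^{-2}\sum_{i,j}M_iv_j$, where $v_j=KS^{-1}(\Gamma'_{Z_j}-\Gamma')h$. By Eq. (4), $\mathbb E[v_j\otimes v_j]\le4I$ and $\mathbb E\|v_j\|^2\le4N$.

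Two terms with $i\ne j$ are orthogonal in $L_2$ unless they have the same unordered pair of indices. Also,
$$\mathbb E\|M_1v_2\|^2\le4\,\mathbb E\|M_1\|_{HS}^2\le16N .$$
The off-diagonal part thus has $L_2$ norm at most $C\sqrt N/n$.

For a unit vector $a$,
$$|\langle a,\mathbb EM_1v_1\rangle|^2\le\mathbb E\|M_1^*a\|^2\,\mathbb E\|v_1\|^2\le16N,$$
so the mean of the diagonal part has norm at most $4\sqrt N/n$. Its fluctuation has $L_2$ norm at most $Cn^{-3/2}\sqrt{N/\varepsilon}\le C\sqrt N/n$. ■

Part (c) has no logarithmic factor, which is essential at $\varepsilon\asymp n^{-1/2}$.

### 5.2 Preliminary Lemmas

The next two lemmas treat the bias and the sampling error. The third is the basis of the lower bounds. Put
$$A=\begin{pmatrix}0&V^*\\V&0\end{pmatrix},\qquad J=D^{1/2}S^{-1},\qquad A_\varepsilon=JAJ=S^{-1}BS^{-1}.$$
The unit vector $\theta=(\phi,\psi)/\sqrt2$ satisfies $A\theta=\rho_1\theta$, and $\theta=D\mathbf u$ with $\|\mathbf u\|\le R$.

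Let $\rho_\varepsilon$ be the largest eigenvalue of $A_\varepsilon$, and $\theta_\varepsilon$ a unit eigenvector for it with $\langle\theta_\varepsilon,\theta\rangle\ge0$. Let $Q$ be the projection onto $\theta_\varepsilon^\perp$, and put
$$G=(\rho_\varepsilon I-A_\varepsilon)^{-1}Q,\qquad h=S^{-1}\theta_\varepsilon ,$$
where the inverse is taken on the range of $Q$.

**Lemma 6** *We have*
$$|\rho_\varepsilon-\rho_1|+\|\theta_\varepsilon-\theta\|\le C\varepsilon,\qquad \|G\|+\|h\|+\|S^{-1}h\|\le C .$$
*For fixed $P$, each of $G$, $h$, $S^{-1}h$ and $(\theta_\varepsilon-\theta)/\varepsilon$ converges in norm as $\varepsilon\to0$.*

**Proof** Since $J$ is a block diagonal contraction, the spectrum of $A_\varepsilon$ on $\theta_\varepsilon^\perp$ is at most $\rho_2$. Let $\vartheta=SD^{1/2}\mathbf u$. Using $J\vartheta=\theta$ and $I-J^2=\varepsilon S^{-2}$, we find
$$\vartheta-\theta=\varepsilon J(I+J)^{-1}\mathbf u,\qquad(\rho_1I-A_\varepsilon)\vartheta=\varepsilon\rho_1J\mathbf u .$$
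Thus $A_\varepsilon$ has an eigenvalue within $C\varepsilon$ of $\rho_1$. This eigenvalue must be $\rho_\varepsilon$, and $\|G\|\le2R$ follows. Applying $Q$ to the two identities gives
$$\varepsilon^{-1}Q\theta=\rho_1(\rho_1I-A_\varepsilon)^{-1}QJ\mathbf u-QJ(I+J)^{-1}\mathbf u . \tag{5}$$
The right side is bounded, so $\theta_\varepsilon-\theta=-Q\theta+O(\varepsilon^2)=O(\varepsilon)$. Consequently
$$S^{-1}h=J^2\mathbf u+(I-J^2)(\theta_\varepsilon-\theta)/\varepsilon \tag{6}$$
is bounded, and so is $h$.

For fixed $P$, we have $J\to I$ strongly. Since $A$ is compact, $A_\varepsilon\to A$ in norm. By the spectral gap, $Q$, $G$ and $(\rho_1I-A_\varepsilon)^{-1}Q$ converge in norm. The other limits follow from Eqs. (5) and (6). ■

For a Hilbert–Schmidt operator $H$, define
$$\mathcal L(H)=\frac1\pi\int_0^\infty t^{1/2}S_{\varepsilon+t}^{-2}\,H\,S_{\varepsilon+t}^{-2}\,dt .$$
In an eigenbasis of $D$, with $s_i$ the eigenvalues of $S$, its entries are $H_{ij}/(s_i+s_j)$. Therefore
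$$S\mathcal L(H)+\mathcal L(H)S=H,\qquad\|\mathcal L(H)h\|\le\|\mathcal L(H)S\|_{HS}\|S^{-1}h\|\le C\|H\|_{HS}. \tag{7}$$
Define the linear map
$$\Lambda(H,H')=GS^{-1}(H'-\rho_\varepsilon H)h-\tfrac12\langle h,Hh\rangle\theta_\varepsilon+\mathcal L(H)h, \tag{8}$$
and put $\eta_\varepsilon(z)=\Lambda(D_z-D,B_z-B)$ and $r=n^{-1}\sqrt{N/\varepsilon}$. Then $r=O(n^{-1/2})$ uniformly, and $r=o(n^{-1/2})$ for fixed $P$.

**Lemma 7** *We have $\widehat\rho=\rho_1+o_p(1)$. With a suitable sign, $\widehat\theta=(\widehat\phi_n,\widehat\psi_n)/\sqrt2$ satisfies*
$$\Big\|\widehat\theta-\theta_\varepsilon-\frac1n\sum_i\eta_\varepsilon(Z_i)\Big\|=O_p\big(r+n^{-3/4}\log n\big).$$

**Proof** Let $\widehat S=(\widehat D+\varepsilon I)^{1/2}$ and
$$E=S^{-1}\Delta_DS^{-1},\qquad M=S^{-1}(\Delta_B-\rho_\varepsilon\Delta_D)S^{-1},\qquad \xi=M\theta_\varepsilon,\qquad s=\sqrt{N/n}.$$
By Lemmas 5 and 6, $\|E\|+\|M\|=o_p(1)$ and $\|\xi\|+\|E\theta_\varepsilon\|=O_p(s)$. Lemma 5(c) with $K=S^{-1}G$ gives
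$$\|MG\xi\|+\|EG\xi\|=O_p(r). \tag{9}$$
We also have $s^2+sn^{-1/2}\le Cr$ and $s\varepsilon^{-1/2}\le C$.

*Step 1: the eigenproblem.* The vector $\widehat\theta$ is a leading eigenvector of $\widehat S^{-1}\widehat B\widehat S^{-1}$. With $\zeta=S\widehat S^{-1}\widehat\theta$ and $\delta=\widehat\rho-\rho_\varepsilon$, this gives
$$(\rho_\varepsilon I-A_\varepsilon)\zeta=M\zeta-\delta(I+E)\zeta,\qquad\langle\zeta,(I+E)\zeta\rangle=1. \tag{10}$$
Comparing Rayleigh quotients shows that $\delta=o_p(1)$. By Eq. (10) and the spectral gap, we can choose the sign so that $\zeta=\alpha(\theta_\varepsilon+y)$, where $\alpha=1+o_p(1)$, $y\perp\theta_\varepsilon$ and $\|y\|=o_p(1)$. Applying $G$ to Eq. (10) gives
$$y=G\xi+GMy-\delta\,G(E\theta_\varepsilon+y+Ey),$$
so $\|y\|=O_p(s)$. The inner product of Eq. (10) with $\theta_\varepsilon$ gives
$$\delta(1+o_p(1))=\langle h,(\Delta_B-\rho_\varepsilon\Delta_D)h\rangle+\langle\xi,y\rangle=O_p(n^{-1/2}).$$
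Hence $(I-GM)(y-G\xi)=GMG\xi+O_p(sn^{-1/2})$, and Eq. (9) yields $y=G\xi+O_p(r)$.

The normalization in Eq. (10) gives $\alpha^{-2}=1+\langle h,\Delta_Dh\rangle+O_p(s^2)$. Thus
$$\zeta=\zeta_0+O_p(r),\qquad\zeta_0=\theta_\varepsilon+G\xi-\tfrac12\langle h,\Delta_Dh\rangle\theta_\varepsilon,$$
and $\|S^{-1}\zeta_0\|=O_p(1)$. Since $\|\widehat SS^{-1}\|^2=\|I+E\|$, we obtain
$$\widehat\theta=\zeta_0+(\widehat S-S)S^{-1}\zeta_0+O_p(r). \tag{11}$$

*Step 2: the square root.* Write $\lambda=\varepsilon+t$ and $E_\lambda=S_\lambda^{-1}\Delta_DS_\lambda^{-1}$, so that $\|E_\lambda\|\le\|E\|$. The integral formula for the square root gives
$$\widehat S-S=\frac1\pi\int_0^\infty t^{1/2}S_\lambda^{-1}\big\{I-(I+E_\lambda)^{-1}\big\}S_\lambda^{-1}dt .$$
On the event $\|E\|\le1/2$, it follows from Lemma 5(b) that
$$\|\widehat S-S-\mathcal L(\Delta_D)\|\le\int_0^\infty\frac{t^{1/2}}\lambda\|E_\lambda\|^2dt=O_p\Big(\frac{\log n}{n\sqrt\varepsilon}\Big).$$
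We may therefore replace $\widehat S-S$ by $\mathcal L(\Delta_D)$ in Eq. (11), at a cost of $O_p(n^{-3/4}\log n)$. By Eq. (7),
$$\mathcal L(\Delta_D)S^{-1}G\xi=EG\xi-\frac1\pi\int_0^\infty t^{1/2}S_\lambda^{-2}\,S^{-1}\Delta_DS_\lambda^{-2}G\xi\,dt .$$
The first term is $O_p(r)$ by Eq. (9). By Lemma 5(c) with $K=S_\lambda^{-2}G$, the integral has expected norm at most
$$\frac{C\sqrt N}{n}\int_0^\infty t^{1/2}\lambda^{-2}dt\le Cr .$$
The last term of $\zeta_0$ contributes $O_p(1/n)$ to $\mathcal L(\Delta_D)S^{-1}\zeta_0$, again by Eq. (7). Hence
$$\widehat\theta-\theta_\varepsilon=\Lambda(\Delta_D,\Delta_B)+O_p(r+n^{-3/4}\log n).$$
Finally, $\Lambda(D^\circ,B^\circ)=O_p(1/(n\sqrt\varepsilon))=O_p(r)$. ■

We now construct the distributions for the lower bounds. Fix $\mu$ as in Theorem 2. The functions $\tilde e_i(x)=\langle e_i,k_x-m_X\rangle/\sqrt{\lambda_i}$ are centered and orthonormal in $L_2(\mu)$, and $\sum_i\lambda_i\tilde e_i(x)^2\le4$. For $a=\sum_ia_ie_i$, put
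$$|a|_*^2=\sum_i a_i^2/\lambda_i^2,\qquad f_a=\sum_ia_i\tilde e_i,$$
so that $|f_a|\le2|a|_*$.

Choose $y_+$ and $y_-$ such that $v_0=(k_{y_+}-k_{y_-})/2\ne0$. Fix a smooth function $\chi:\mathbb R\to[-3/4,3/4]$, with two bounded derivatives, that is the identity on $[-1/2,1/2]$. For $|a|_*<\infty$, define $P_a$ by
$$X\sim\mu,\qquad\Pr(Y=y_\pm\mid X)=\tfrac12\{1\pm\chi(f_a(X))\}. \tag{12}$$
If $0<|a|_*\le1/4$, then $\Sigma_{YY}=v_0\otimes v_0$ and $\Sigma_{YX}=v_0\otimes\Sigma_{XX}^{1/2}a$. In that case $V$ has rank one, $\rho_1=\|a\|$ and $\phi=a/\|a\|$.

Put $a^0=\lambda_1e_1/8$ and $\mathcal A=\{a:|a-a^0|_*\le1/16\}$. On $\mathcal A$ we have $\lambda_1/16\le\|a\|\le|a|_*\le3/16$. Therefore $P_a\in\mathcal P_\mu(R_0)$ for $a\in\mathcal A$, with $R_0=\max(16/\lambda_1,\|v_0\|^{-2})$.

**Lemma 8** *Let $\tau_i\ge0$ satisfy $\sum_i\tau_i^2/\lambda_i^2\le2^{-12}$, and let $\pi$ be the law of $a^0+\sum_i\tau_ig_ie_i$ for independent standard normal $g_i$. Suppose $\tau_1,\dots,\tau_d>0$, and put*
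$$b_i=\min(\tau_i,n^{-1/2}),\qquad\Xi=\sum_{i\le d}b_ig_ie_i .$$
*There are absolute constants $c,C>0$ such that every estimator satisfies*
$$\int_{\mathcal A}P_a^n\big\{\operatorname{err}_T(\widetilde\phi_n)>c\,\mathbb E\|\Xi\|_T-Cn^{-1/2}\big\}\,d\pi(a)\ge\frac13 .$$

**Proof** By Markov's inequality, $\pi(\mathcal A)\ge15/16$. Draw $a$ from $\pi$ and the sample from $P_a$. Condition on the sample and on $(a_i)_{i>d}$. The vector $z=(a_i/b_i)_{i\le d}$ then has a density $e^{-U}$ with
$$\nabla^2U\le I+C\sum_j\omega(X_j)\omega(X_j)^{\top},\qquad\omega=(b_i\tilde e_i)_{i\le d}.$$
The sum has expectation at most $I$. Since $b_i^2\le\lambda_i/(64\sqrt n)$, we have $|\omega|^2\le1/(16\sqrt n)$. The variance of the sum in Hilbert–Schmidt norm is therefore at most $1/256$. Outside an event of probability $1/256$, it follows that $\nabla^2U\le L^2I$ for an absolute constant $L$.

To remove the unknown scale and sign, consider the seminorm
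$$\sigma(v)=\inf_{\alpha\in\mathbb R}\|v-\alpha\widetilde\phi_n\|_T .$$
Choose $t_0\in T$ with $|\langle\widetilde\phi_n,t_0\rangle|\ge\|\widetilde\phi_n\|_T/2$. The triangle inequality gives
$$\|v\|_T\le3\sigma(v)+2|\langle v,t_0\rangle| . \tag{13}$$

If $a\in\mathcal A$ and $\operatorname{err}_T(\widetilde\phi_n)\le\kappa$, then $\sigma(a)\le\kappa$. The set of $z$ with $\sigma(a)\le\kappa$ lies in a translate of the symmetric convex set $\{z:\sigma(\sum_ib_iz_ie_i)\le2\kappa\}$. By Lemma 9 in Appendix B, its conditional probability is at most $\Pr\{\sigma(\Xi)\le2L\kappa\}$, with $\sigma$ held fixed.

The variable $\langle\Xi,t_0\rangle$ has variance at most $1/n$. By Eq. (13), the last probability is thus at most
$$\Pr\{\|\Xi\|_T\le6L\kappa+8n^{-1/2}\}+1/16 .$$
Take $\kappa=(c_0\mathbb E\|\Xi\|_T-9n^{-1/2})/(6L)$, with $c_0$ from Appendix A. If $\kappa<0$, the assertion is immediate. Otherwise the display is at most $1/2+1/16$, and the integral in the lemma is at least
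$$\tfrac{15}{16}-\tfrac1{256}-\tfrac12-\tfrac1{16}>\tfrac13 .\qquad\blacksquare$$

### 5.3 Proof of the Main Theorems

**Proof of Theorem 2** The case $d_n=0$ is trivial. Otherwise apply Lemma 8 with $d=d_n$, taking $\tau_i=1/(64\sqrt n)$ for $i\le d_n$ and $\tau_i=0$ for $i>d_n$. Then $\mathbb E\|\Xi\|_T=w(\Pi_nT)/(64\sqrt n)$. ■

**Proof of Theorem 3** Identify $t\in\mathcal H_{\mathcal X}$ with $(t,0)$, and extend $G$ by zero on the null space of $D$. By Eqs. (3), (7) and (8), for every vector $a$,
$$\langle a,\eta_\varepsilon(z)\rangle^2\le C\big(\|a\|^2+\langle Ga,S^{-1}D_zS^{-1}Ga\rangle\big).$$
Let $g_i$ be independent standard normal variables. Given the sample, the Gaussian vector $n^{-1/2}\sum_ig_i\eta_\varepsilon(Z_i)$ therefore has covariance at most $\sigma_n^2I$, where
$$\sigma_n^2=C\Big(1+\Big\|\frac1n\sum_iS^{-1}D_{Z_i}S^{-1}\Big\|\Big).$$
The proof of Lemma 5(b) shows that $\mathbb E\sigma_n\le C$. Symmetrization and Gaussian comparison now give
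$$\mathbb E\Big\|n^{-1/2}\sum_i\eta_\varepsilon(Z_i)\Big\|_T\le C\,w(T). \tag{14}$$
Since $\|\cdot\|_T\le\|\cdot\|$, part (a) follows from Lemmas 6 and 7.

For part (b), the remainder in Lemma 7 is $o_p(n^{-1/2})$. By Lemma 6, $\sqrt n(\theta_\varepsilon-\theta)$ converges to $\gamma$ times a fixed vector. Let $\beta_P$ be $\sqrt2$ times the first component of that vector.

It remains to treat the linear term. The set $T$ is totally bounded by Sudakov's inequality, and Eq. (14) applied to $T_\delta$ gives asymptotic equicontinuity. By the ordinary central limit theorem, it then suffices to show that $\langle t,\eta_\varepsilon(Z)\rangle$ converges in $L_2(P)$ for each $t$ as $\varepsilon\to0$.

The first term of Eq. (8) gives a centered combination of products such as $\langle S^{-1}Gt,p\rangle\langle q,h\rangle$. The second factor is bounded and converges uniformly. The first is Cauchy in $L_2(P)$, because $\mathbb E\langle a,p\rangle^2\le\|D^{1/2}a\|^2$ and $D^{1/2}S^{-1}Gt=JGt$ converges. The same argument applies to the other choices of $p$ and $q$.

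The other two terms of Eq. (8) are bounded and converge for each $z$. For the last one, write $\mathcal L(H)h=\{\mathcal L(H)S\}S^{-1}h$. The multipliers $s_j/(s_i+s_j)$ lie in $[0,1]$ and converge, so $\mathcal L(H)S$ converges in Hilbert–Schmidt norm. ■

**Proof of Theorem 1** Theorem 3(a) shows that 1 implies 2, and 2 clearly implies 3.

Suppose that $w(T)=\infty$. Choose $\mu$ with positive masses at points $x_j$ such that $\{k_{x_j}\}$ is dense in $\{k_x\}$. The null space of $\Sigma_{XX}$ then contains only constant functions, so it has dimension at most one. The widths of the projections of $T$ onto $\operatorname{span}(e_1,\dots,e_d)$ therefore tend to infinity with $d$.

Apply Lemma 8 with $\tau_i=2^{-6-i}\lambda_i$, a choice that does not depend on $n$. For fixed $d$ and large $n$, we have $b_1=\dots=b_d=n^{-1/2}$. Since $d$ is arbitrary, for every $K<\infty$,
$$\liminf_n\int_{\mathcal A}P_a^n\{\sqrt n\operatorname{err}_T(\widetilde\phi_n)>K\}\,d\pi(a)\ge\frac13 .$$
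Under statement 3, the upper limit in $n$ of the integrand tends to zero as $K\to\infty$, for each $a\in\mathcal A$. The reverse Fatou lemma and dominated convergence give a contradiction. ■

**Proof of Theorem 4** Sufficiency follows from Theorem 3(a) and Dudley's bound. For necessity, we let $X$ take three values. The range of $\Sigma=\Sigma_{XX}$ is then a plane, on which the supremum norm and the RKHS norm are equivalent. This plane contains $\phi$, and it contains $\widehat\phi_n$ whenever $\widehat V\neq0$.

*Case 1: $\limsup\sqrt n\,\varepsilon_n=\infty$.* Give one of the three points a small mass, so that $\lambda_1>\lambda_2$. Take $P_a$ from Eq. (12), with $a$ a small multiple of $e_1+e_2$. Then $\widehat\phi_n$ is proportional to
$$(\widehat\Sigma_{XX}+\varepsilon_nI)^{-1/2}\{\Sigma^{1/2}a+O_p(n^{-1/2})\}.$$
Its direction is within $O_p(n^{-1/2})$ of that of $(\Sigma+\varepsilon_nI)^{-1/2}\Sigma^{1/2}a$. The two coordinates of this vector have ratio $\{(1+\varepsilon_n/\lambda_2)/(1+\varepsilon_n/\lambda_1)\}^{1/2}$, whereas those of $\phi$ have ratio one. Hence
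$$\operatorname{err}_\infty(\widehat\phi_n)\ge c\min(\varepsilon_n,1)-O_p(n^{-1/2}).$$

*Case 2: $\liminf\sqrt n\,\varepsilon_n=0$.* Choose $n_l\ge16^l$ with $\sqrt{n_l}\,\varepsilon_{n_l}\le4^{-l}$. Let $Y$ have the law
$$P_Y=\tfrac12\delta_0+\tfrac14\nu_0+\tfrac14\sum_{l\ge1}2^{-l}\nu_l$$
on $\mathbb Z$, where $\nu_0(j)\propto(1+j^2)^{-1}$ and $\nu_l$ is uniform on $\{1,\dots,n_l^3\}$.

The Gram matrix of $k_{\mathcal Y}$ on $\mathbb Z$ is a convolution operator. Its symbol is analytic, and it is strictly positive by Poisson summation. The matrix is therefore at least $c_1I$ for some $c_1>0$, and its inverse is convolution with an exponentially decreasing sequence.

Consequently there is a function $g_0=\sum_j\alpha_jk_{\mathcal Y}(\cdot,j)$ that equals $1_{\{0\}}-1_{\{1\}}$ on $\mathbb Z$, with $\sum_j\alpha_j=0$ and $\sum_j\alpha_j^2/P_Y(j)<\infty$. Let $\iota$ be the centered inclusion of $\mathcal H_{\mathcal Y}$ in $L_2(P_Y)$. These two properties put $g_0$ in the range of $\iota^*$. Since $\Sigma_{YY}=\iota^*\iota$, that is also the range of $\Sigma_{YY}^{1/2}$.

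Put $g=g_0-\mathbb Eg_0(Y)$. Because $P_Y(0)>P_Y(1)$, this function equals a nonzero constant $g_\infty$ on $\mathbb Z\setminus\{0,1\}$.

Let $\mu$ be uniform on three points. The values of $\Sigma^{-1/2}(k_x-m_X)$ form an equilateral triangle of radius $\sqrt2$. Choose an orthonormal basis $(\phi,\phi')$ of the plane in which one vertex has angle $\pi/6$. Denote the coordinates of the vertices by $F(x)$ and $F'(x)$. Then $\mathbb E_\mu[F^2F']=1/\sqrt2$. Define the joint law by
$$\Pr(X=x\mid Y)=\tfrac13\{1+g(Y)F(x)/4\}.$$
Its $X$-marginal is $\mu$, and $V=\frac14\Sigma_{YY}^{1/2}g_0\otimes\phi$. It therefore belongs to $\mathcal P$, with target $\phi$.

Let $G_Y$ be the centered Gram matrix of $Y_1,\dots,Y_n$, and put $H=G_Y(G_Y+n\varepsilon_nI)^{-1}$, so that $0\le H\le I$. Along $n=n_l$, we have $(\widehat\Sigma_{XX}+\varepsilon_nI)^{-1/2}\Sigma^{1/2}=I+O_p(n^{-1/2})$ on the plane. Thus
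$$\langle\phi',\widehat V^*\widehat V\phi\rangle=\frac1n\sum_{i,j}H_{ij}F(X_i)F'(X_j)+O_p(n^{-1/2}).$$

Condition on the $Y_i$. The $X_i$ are then independent, with $\mathbb E[F'\mid Y]=0$ and $\mathbb E[FF'\mid Y]=g(Y)/(4\sqrt2)$. The double sum has conditional mean $\sum_iH_{ii}g(Y_i)/(4\sqrt2)$. Its conditional variance is at most $C(n\|H\|^2+\|H\|_{HS}^2)\le Cn$.

Tied observations give equal rows of $H$. The block of $H$ belonging to one value of $Y$ therefore has rank at most one and trace at most one. Applying this to the values 0 and 1, we obtain
$$\langle\phi',\widehat V^*\widehat V\phi\rangle=\frac{g_\infty}{4\sqrt2}\,\frac{\operatorname{tr}H}n+O_p(n^{-1/2}). \tag{15}$$

With probability tending to one, at least $2^{-l}n_l/8$ observations come from $\nu_l$, and they are all distinct. By interlacing, $G_Y$ then has at least $2^{-l}n_l/8-1$ eigenvalues not smaller than $c_1$. Hence
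$$\frac{\operatorname{tr}H}{\sqrt{n_l}}\ge c\,2^{-l}\min\Big(\sqrt{n_l},\frac1{\sqrt{n_l}\,\varepsilon_{n_l}}\Big)\ge c\,2^l .$$
On the other hand, the left side of Eq. (15) equals $\langle\phi',(\widehat V^*\widehat V-\widehat\rho^{\,2}I)(\phi\pm\widehat\phi_n)\rangle$, whose absolute value is at most $\|\phi\pm\widehat\phi_n\|$. Therefore $\sqrt{n_l}\operatorname{err}_\infty(\widehat\phi_{n_l})\to\infty$ in probability. ■

## 6. Concluding Remarks

For bounded kernels and the class $\mathcal P$, the NOCCO function can be estimated at the rate $n^{-1/2}$ in a seminorm $\|\cdot\|_T$ exactly when $T$ has finite Gaussian width. The original estimator attains this rate whenever any estimator does. The only deterministic order of regularization that guarantees this for all such kernels and distributions is $n^{-1/2}$.

These results concern the normalized function $\phi$. We make no root-$n$ claim for the canonical function $f=\Sigma_{XX}^{-1/2}\phi$. When the width is infinite, we have shown that Theorem 2 is sharp for the examples of Section 4, but not for every kernel. Unbounded kernels, weaker range assumptions, and a data-dependent choice of the constant in $\varepsilon_n$ also remain to be studied.

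## Appendix A. Basics from Probability in Normed Spaces

The first four facts can be found in Ledoux and Talagrand (1991), and the last in Tropp (2016). All constants are absolute.

*Medians.* There is $c_0>0$ such that every finite dimensional centered Gaussian vector $\Xi$ satisfies $\Pr\{\|\Xi\|_T<c_0\mathbb E\|\Xi\|_T\}\le1/2$.

*Gaussian comparison.* If a centered Gaussian vector $\Xi$ has covariance at most $\sigma^2I$, then $\mathbb E\|\Xi\|_T\le\sigma w(T)$.

*Symmetrization.* For independent centered $\eta_i$, we have $\mathbb E\|\sum_i\eta_i\|_T\le C\,\mathbb E\|\sum_ig_i\eta_i\|_T$ and $\mathbb E\|\sum_i\eta_i\|^2\le4\,\mathbb E\|\sum_i\epsilon_i\eta_i\|^2$. Here the $g_i$ are independent standard normal variables and the $\epsilon_i$ are independent random signs.

*Sudakov's and Dudley's bounds.* If $T$ contains $m$ points at mutual distance at least $s$, then $w(T)\ge cs\sqrt{\log m}$. If $\mathcal N(s)$ is the covering number of $T$ at radius $s$, then
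$$w(T)\le C+C\int_0^1\sqrt{\log\mathcal N(s)}\,ds .$$
When this integral is finite, $w(T_\delta)\to0$ as $\delta\to0$.

*Matrix Khintchine inequality.* For symmetric $d\times d$ matrices $O_i$,
$$\mathbb E\Big\|\sum_i\epsilon_iO_i\Big\|^2\le C\log(2d)\Big\|\sum_iO_i^2\Big\| .$$

## Appendix B. A Lemma Used in the Proofs

The following lemma plays the part that Anderson's lemma plays in the Hájek–Le Cam theory. It is a direct consequence of the Gaussian correlation inequality (Royen, 2014). That inequality states that $\gamma_d(K\cap K')\ge\gamma_d(K)\gamma_d(K')$ for the standard Gaussian measure $\gamma_d$ and closed symmetric convex sets $K,K'\subset\mathbb R^d$. Related comparisons for log-concave perturbations of a Gaussian measure are due to Hargé (2004).

**Lemma 9** *Let $\nu$ be a probability measure on $\mathbb R^d$ with density $e^{-U}$, where $U$ is twice continuously differentiable and $\nabla^2U\le L^2I$. Then $\nu(z_0+K)\le\gamma_d(LK)$ for every $z_0$ and every closed symmetric convex set $K$.*

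**Proof** By translating and scaling, we may assume $z_0=0$ and $L=1$. The function $d\nu/d\gamma_d$ is proportional to $\exp(|z|^2/2-U(z))$, so it is convex. Its even part $f$ is convex as well, and the sets $\{f\le s\}$ are closed, symmetric and convex. The correlation inequality gives
$$\gamma_d(K\cap\{f>s\})\le\gamma_d(K)\,\gamma_d(f>s).$$
Integrating over $s>0$ and using the symmetry of $K$, we obtain $\nu(K)=\int_Kf\,d\gamma_d\le\gamma_d(K)$. ■

## References

F. R. Bach and M. I. Jordan. Kernel independent component analysis. *Journal of Machine Learning Research*, 3:1–48, 2002.

C. R. Baker. Joint measures and cross-covariance operators. *Transactions of the American Mathematical Society*, 186:273–289, 1973.

J. Cai and H. Sun. Convergence rate of kernel canonical correlation analysis. *Science China Mathematics*, 54, 2011.

M. Carrasco. A regularization approach to the many instruments problem. *Journal of Econometrics*, 170, 2012.

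J. Cupidon, D. S. Gilliam, R. Eubank, and F. Ruymgaart. The delta method for analytic functions of random operators with application to functional data. *Bernoulli*, 13, 2007.

Z. Fan and H. Lian. Minimax convergence rates for kernel CCA. *Journal of Multivariate Analysis*, 150, 2016.

K. Fukumizu, F. R. Bach, and A. Gretton. Statistical consistency of kernel canonical correlation analysis. *Journal of Machine Learning Research*, 8:361–383, 2007.

E. Giné and R. Nickl. Uniform central limit theorems for kernel density estimators. *Probability Theory and Related Fields*, 141, 2008.

G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130, 2004.

H. Holzmann and K. Wilk. Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931, 2026.

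D. B. King. Regularized functional canonical correlation analysis for stochastic processes. arXiv:1502.02291, 2015.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

D. Radulović and M. Wegkamp. Weak convergence of smoothed empirical processes: beyond Donsker classes. In *High Dimensional Probability II*. Birkhäuser, 2000.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 1999.

R. Singh and S. Vijaykumar. Kernel ridge regression inference. arXiv:2302.06578, 2023.

J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser, 2016.

A. Zygmund. *Trigonometric Series*, volume I. Cambridge University Press, second edition, 1959.
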